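\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dists}{\mathbf{F}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\sub}{\mathsf{SUB}}
\newcommand{\fpa}{\mathsf{FPA}}
\newcommand{\spa}{\mathsf{SPA}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Robust Mechanism Design from Anonymous Winning Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller runs a first-price auction, or a pay-as-bid auction for $k$ units, and learns only the equilibrium distribution of the lowest winning bid. Bidders are risk neutral and have unit demand and independent private values. Their number and their distributions, which may differ, are unknown. We determine how much revenue these data guarantee. Under smoothness and regularity conditions on the observed distribution alone, the optimal worst-case revenue over all Bayesian mechanisms is given by an explicit formula, and symmetric markets with many bidders are least favorable. The original auction with an optional anonymous fee comes arbitrarily close to this revenue. The fee leaves the set of bidding equilibria unchanged, and the guarantee applies to the equilibrium that generated the data. With smoothness but no regularity, the same format approaches at least half of the optimum. For one item and bounded winning bids, an ordinary reserve price earns at least $8/9$ of the corresponding guarantee, for arbitrary value distributions and in every equilibrium. Finally, dominant-strategy, ex-post individually rational mechanisms are strictly suboptimal already when the winning bid is uniformly distributed.
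\end{abstract}

\section{Introduction}

A seller who wants to improve an auction often has nothing to work with except its past prices. Tang and Wang~\cite{TW} turned this situation into a robust design problem. Their seller knows the distribution of one order statistic of the bidders' \emph{values} and maximizes the worst-case revenue over all product distributions that agree with it. When the statistic is the price of a second-price auction, they show that a reserve fitted to the consistent i.i.d.\ model is optimal, under a regularity condition on that model.

Prices are order statistics of values when the auction is truthful. Display advertising, Dutch auctions and many sealed tenders instead charge winners their own bids. This paper studies robust design from the prices of such auctions, which raises two new difficulties.

\paragraph{Prices Are Strategic.}
A winning bid lies below the winner's value by a margin that depends on the competition she expects. The standard method for recovering that margin~\cite{GPV} needs the distribution of her rivals' bids. A record of anonymous prices does not contain it, and does not even reveal how many rivals there are. The same price can therefore come from very different values, and the winner need not have the highest value.

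\paragraph{New Rules Change All Bids.}
Second, a reserve price in a first-price auction changes the bids of types far above the reserve. With asymmetric bidders, the new equilibrium generally has no closed form even when the distributions are known. A robust guarantee must control it in every market that could have produced the data.

\subsection{Main Results}

Let $H$ be the distribution of the lowest winning bid in a pay-as-bid auction of $k$ units. Throughout, bidders are risk neutral, with unit demand and independent private values. The results are easiest to describe for $k=1$. Imagine an outsider with value $r$ who bids against $H$, and let $t$ be her best bid, which maximizes $(r-b)H(b)$. Define
\begin{equation}\label{eq:L1}
L(r,t)=\int_{(t,\infty)}b\dd H(b)+(r-t)\,H(t)\ln\frac1{H(t)} .
\end{equation}
This is the revenue that the reserve $r$ would earn if the bids came from a Poisson population of bidders. Equation~\eqref{eq:L} gives the formula for general $k$. We write $L^*$ for its supremum.

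\begin{theorem}[Informal]
The pay-as-bid auction with an optional anonymous fee has the same equilibrium bids as the original auction. At the bids that generated $H$, it earns arbitrarily close to $L^*$ or more in every consistent market. If $H$ is smooth and regular above the reserve, no mechanism guarantees more than $L^*$. If $H$ is only smooth, no mechanism guarantees more than $2L^*$.
\end{theorem}

The two conditions concern only the observed distribution (Definition~\ref{def:reg}), and they hold for instance for every power distribution. The upper bound holds even for a seller who is told the true value distributions. Under these conditions, learning who the bidders are and discriminating among them therefore adds nothing to the worst-case revenue.

The guarantee rests on a comparison between the outsider and the actual bidders. A bidder does not compete against herself, so she shades her bid at least as much as the outsider would. Anyone who bids above $t$ thus has value at least $r$. This gives a lower bound on her utility, which a fee computed from her rivals' bids can collect.

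The fee satisfies only interim participation constraints. We next ask how much is lost by using the familiar instrument instead.

\begin{theorem}[Informal]
For one item and bounded winning bids, the first-price auction with reserve $r$ earns at least $\frac89L(r,t)$ in every equilibrium of every consistent market.
\end{theorem}

This is a quantitative comparative statics result for asymmetric first-price auctions. It allows any number of bidders and any value distributions, including atoms, gaps and different supports. The proof shows that the reserve moves the distribution of winning bids above $r$ upward by at least the outsider's utility $(r-t)H(t)$.

\begin{theorem}[Informal]
For one item and a uniformly distributed winning bid, the worst-case revenue of dominant-strategy, ex-post individually rational mechanisms is bounded away from $L^*$.
\end{theorem}

Hence the mechanism class of \cite{TW}, which contains the second-price auction with a reserve, does not suffice for first-price data.

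\subsection{Literature Review}

\paragraph{Robust auction design.}
The closest work is \cite{TW}. We take from it the information model, the notion of regularity above the reserve, and the use of a symmetric market as a certificate of optimality. The part of our Lemma~\ref{lem:poisson} that concerns higher order statistics is the Poisson limit of their Lemma~5.1. Their results do not cover strategic bids. Gaps between truthful and non-truthful mechanisms are known in prior-independent design~\cite{FH}. An uninformed seller can also try to elicit the prior from the bidders~\cite{CR}, whereas our mechanism asks only for a bid and one bit.

\paragraph{Inference from bids.}
Guerre, Perrigne and Vuong~\cite{GPV} identify values from bids when the number of bidders is known. Lamy~\cite{Lamy} treats asymmetric anonymous bidders when all bids are observed, and Guerre and Luo~\cite{GL} treat symmetric bidders when only the winning bid is observed. Syrgkanis, Tamer and Ziani~\cite{STZ} bound counterfactuals under an unknown information structure. We observe only one winning bid and drop symmetry, so the values are not identified. To our knowledge, the optimal revenue guarantee for this setting was not known.

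\paragraph{First-price equilibria and entry fees.}
Daskalakis et al.~\cite{DFLSV} preserve equilibrium bids under entry fees by keeping non-payers in the auction and serving them with small probability. We use their device. Their fees are personalized using the priors, while ours must be computed from anonymous prices. Fees that depend on rivals' bids appear in \cite{Yao}. Comparing equilibria downward from the highest bid is the method of Lebrun~\cite{Leb99,Leb06} and Maskin and Riley~\cite{MR}. Jin and Lu~\cite{JL} prove that bid-to-value maps are monotone for general distributions, and they use limits of many small bidders. Our Lemma~\ref{lem:structure} is a version of their structural results, for which we include a short proof.

\section{Preliminaries}

There are $k$ identical units. A \emph{market} $\dists=F_1\times\dots\times F_n$ consists of $n>k$ risk-neutral, unit-demand bidders with independent nonnegative private values. The bidders know $\dists$. The seller knows neither $\dists$ nor $n$. Equilibria are Bayes--Nash equilibria, possibly in mixed strategies, and statements about types are meant almost surely.

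In the \emph{pay-as-bid auction}, the $k$ highest nonnegative bids are selected, with any fixed tie-breaking rule. Each selected bidder receives a unit and pays her bid. We call the $k$-th highest bid the \emph{clearing bid}. The ambiguity set is
\[
\Pi_k(H):=\{(\dists,\sigma):\ \sigma\text{ is a pay-as-bid equilibrium of }\dists\text{ whose clearing bid has distribution }H\}.
\]
Let $\OPT(\dists)$ be the optimal revenue of a Bayesian incentive compatible, interim individually rational mechanism designed for $\dists$. Our benchmark is
\[
\R_k(H):=\inf_{(\dists,\sigma)\in\Pi_k(H)}\OPT(\dists).
\]
Here the seller moves after nature. Thus $\R_k(H)$ bounds the worst-case revenue of every mechanism with voluntary participation, under every selection of equilibria.

Let $\Gamma_k$ be a sum of $k$ independent standard exponential variables, so that $\P[\Gamma_k>s]=\P[\Poi(s)<k]$. Put
\[
\mu(s):=\E\min\{\Poi(s),k\}=\E\min\{\Gamma_k,s\}.
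\]
The two expressions agree because both vanish at zero and have derivative $\P[\Gamma_k>s]$. When $H(b)>0$, define $\lambda(b)\ge0$ by
\[
\P[\Poi(\lambda(b))<k]=H(b).
\]

\begin{definition}
A pair $(r,t)$ with $0\le t<r$ and $H(t)>0$ is \emph{supporting} if $(r-b)H(b)\le(r-t)H(t)$ for all $b\ge t$. Its \emph{Poisson revenue} is
\begin{equation}\label{eq:L}
L(r,t):=t\,\mu(\lambda(t))+\int_t^\infty\mu(\lambda(b))\dd b+(r-t)\,\lambda(t)H(t).
\end{equation}
We write $L^*$ for the supremum of $L(r,t)$ over supporting pairs.
\end{definition}

For $k=1$ we have $\lambda=-\ln H$ and $\mu(\lambda)=1-H$, so \eqref{eq:L} reduces to \eqref{eq:L1}.

\subsection{Mechanisms}

\paragraph{Subscription Auction ($\sub$).}
Fix $r>t\ge0$ and $\varepsilon\in(0,1)$. In $\sub(r,t,\varepsilon)$, each bidder submits a bid and says whether she subscribes. The $k$ highest bids are selected as before, regardless of subscriptions.
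\begin{itemize}
\item A selected subscriber receives a unit and pays her bid. A selected non-subscriber does so with probability $\varepsilon/2$; otherwise her unit is unsold and she pays nothing.
\item Every subscriber also pays the fee $(1-\varepsilon)(r-t)$ if fewer than $k$ of her rivals bid above $t$.
\end{itemize}
A bidder can bid zero and decline to subscribe, so participation is interim individually rational.

\paragraph{First-Price Auction with a Reserve ($\fpa$).}
In $\fpa(r)$ there is one unit, and each bidder either abstains or bids at least $r$. A highest bidder wins and pays her bid.

\paragraph{Myerson's Auction.}
We use it only through the following form of the virtual surplus bound. The \emph{revenue curve} of $F$ is $q\mapsto qF^{-1}(1-q)$.

\begin{fact}[\cite{Myerson,BR}]\label{fact:myerson}
If $g$ is a nondecreasing concave majorant of the revenue curve of $F$, then $\OPT(F^n)\le n\,\E[g(U)]$, where $U$ is the $k$-th smallest of $n-1$ independent uniform variables on $[0,1]$.
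\end{fact}

\section{A Revenue Guarantee from the Clearing Bid}

The guarantee needs no assumption on $H$ or on the individual distributions.

\begin{theorem}\label{thm:guarantee}
In every market, a profile of bidding strategies is part of an equilibrium of $\sub(r,t,\varepsilon)$ if and only if it is an equilibrium of the pay-as-bid auction. If $(r,t)$ is supporting and $(\dists,\sigma)\in\Pi_k(H)$, then every equilibrium of $\sub(r,t,\varepsilon)$ with bidding strategies $\sigma$ has revenue at least $(1-\varepsilon)L(r,t)$. In particular, $\R_k(H)\ge L^*$.
\end{theorem}

\subsection{Two Comparisons with a Poisson Population}

Fix $(\dists,\sigma)\in\Pi_k(H)$. Let $N(b)$ be the number of bids strictly above $b$, and let $N_{-i}(b)$ count only the rivals of bidder $i$. Then $H(b)=\P[N(b)<k]$, and we put $x_i(b):=\P[N_{-i}(b)<k]$. These counts are sums of independent Bernoulli variables. For any such sum $N$, Newton's inequalities show that $j!\,\P[N=j]$ is log-concave with interval support. Hence so is $\P[N=j]$.

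\begin{lemma}\label{lem:poisson}
If $H(b)>0$, then $N=N(b)$ satisfies
\[
\E\min\{N,k\}\ge\mu(\lambda(b))\qquad\text{and}\qquad\E\bigl[N\,\mathbf 1[N\le k]\bigr]\ge\lambda(b)H(b).
\]
\end{lemma}

\begin{proof}
We may assume $\lambda(b)>0$. Let $X\sim\Poi(\lambda(b))$. The ratio $\P[N=j]/\P[X=j]$ is log-concave, so it is at least one exactly on a finite interval $I$. The difference $\P[N\le j]-\P[X\le j]$ is therefore negative before $I$, nondecreasing on $I$, and positive after $I$. It vanishes at $j=k-1$. Hence $\P[N\ge j]\ge\P[X\ge j]$ for $j\le k$, and $\P[N>k]\le\P[X>k]$. The claims follow because
\[
\E\min\{N,k\}=\sum_{j=1}^k\P[N\ge j],\qquad
\E\bigl[N\,\mathbf 1[N\le k]\bigr]=\E\min\{N,k\}-k\,\P[N>k],
\]
and $\E[X\,\mathbf 1[X\le k]]=\lambda(b)\,\P[X<k]$.
\end{proof}

\begin{lemma}\label{lem:value}
Let $(r,t)$ be supporting. If bidder $i$ bids above $t$, then her value is at least $r$ and her interim utility is at least $(r-t)x_i(t)$. If $k=1$, her value is almost surely strictly above $r$.
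\end{lemma}

\begin{proof}
We first show that $H/x_i$ is nondecreasing where $H>0$. Let $q_j(b)$ be the probability that $j$ bids above $b$. Then
\[
\frac{H(b)}{x_i(b)}=1-q_i(b)\,\P\bigl[N_{-i}(b)=k-1\mid N_{-i}(b)\le k-1\bigr].
\]
It suffices to show that the conditional probability is nondecreasing in each $q_j$. Write $N_{-i}=M+\xi$, where $\xi$ is the indicator of rival $j$. The conditional probability is an average of $\P[M=k-1\mid M\le k-1]$ and $\P[M=k-2\mid M\le k-2]$. The weight on the second term is nondecreasing in $q_j$, and is zero if that term is undefined. By log-concavity, the second term is at least the first. This proves the monotonicity.

Now let type $v$ bid $b>t$. She is selected with probability between $x_i(t)>0$ and $x_i(b)$. Her utility $u$ is nonnegative, so $v\ge b$. Bidding just above $t$ would select her with probability at least $x_i(t)$. Thus
\[
(v-t)\,x_i(t)\le u\le(v-b)\,x_i(b).
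\]
The monotonicity gives $(v-t)H(t)\le(v-b)H(b)$, and in particular $H(b)>H(t)$. Subtracting $(r-t)H(t)\ge(r-b)H(b)$ yields
\[
(v-r)\bigl(H(b)-H(t)\bigr)\ge0 .
\]
Hence $v\ge r$ and $u\ge(r-t)x_i(t)$. For $k=1$, the ratio $H/x_i$ is the distribution function of her own bid. It is almost surely strictly larger at $b$ than at $t$, which makes the last display strict.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:guarantee}}

\begin{proof}
Fix the rivals' strategies, and let $\pi(v,b)$ be the pay-as-bid payoff of bidder $i$ against their bids. In the subscription auction she obtains
\[
\pi(v,b)-(1-\varepsilon)(r-t)x_i(t)\quad\text{if she subscribes},\qquad
\tfrac\varepsilon2\,\pi(v,b)\quad\text{otherwise}.
\]
In both cases her optimal bids are the maximizers of $\pi(v,\cdot)$, and her subscription affects no other bidder. This proves the first statement.

Suppose that the bids follow $\sigma$. By Lemma~\ref{lem:value}, a type who bids above $t$ gains at least $\frac\varepsilon2(r-t)x_i(t)>0$ by subscribing. All such types therefore subscribe. The bids paid by those who are selected sum to
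\[
t\min\{N(t),k\}+\int_t^\infty\min\{N(b),k\}\dd b .
\]
Each of the $N(t)$ bidders above $t$ pays the fee exactly when $N(t)\le k$. All other payments are nonnegative. Taking expectations and applying Lemma~\ref{lem:poisson} gives revenue at least $(1-\varepsilon)L(r,t)$.
\end{proof}

\subsection{Discussion}

\paragraph{Equilibrium Selection.}
When the pay-as-bid auction has several equilibria, the theorem concerns the one that produced the data. When the equilibrium is unique, the guarantee holds in every equilibrium of the subscription auction. For $k=1$, uniqueness holds under standard conditions~\cite{Leb06,MR}.

\paragraph{Why the Fee Depends on Rivals.}
A bidder who accounts for many of the high bids faces weaker competition than $H$ suggests. She pays the fee more often for the same reason. The rule thus charges strong bidders more without having to identify them.

\section{Robust Optimality}

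We now construct markets in which the guarantee cannot be improved. Suppose that $H$ has bounded support $[\underline b,\bar b]$, has no atom except possibly at zero, and has a continuous positive density on $(\underline b,\bar b)\ne\emptyset$. On this open interval, put
\[
\rho(b):=\frac{H(b)}{H'(b)},\qquad\psi(b):=b+\rho(b).
\]
The function $\lambda$ is a decreasing bijection from $(\underline b,\bar b)$ onto an interval $(0,\bar\lambda)$, where $\bar\lambda\le\infty$. The \emph{Poisson revenue curve} is
\[
R(s):=s\,\psi(\lambda^{-1}(s)),\qquad 0<s<\bar\lambda .
\]

\begin{definition}\label{def:reg}
Such a distribution $H$ is \emph{smooth} if $b+(1+\eta)\rho(b)$ is nondecreasing for some $\eta>0$. It is \emph{regular above the reserve} if, for some $s^*\in(0,\bar\lambda]$, the curve $R$ is concave and nondecreasing on $(0,s^*)$ and nowhere exceeds its left limit at $s^*$.
\end{definition}

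The monotonicity condition holds for every $\eta$ when the function $H$ is log-concave. It implies that $b+\theta\rho(b)$ is nondecreasing for all $\theta\in[0,1+\eta]$, so $\psi$ is nondecreasing. The derivative of $(r-b)H(b)$ is $H'(b)(r-\psi(b))$. Hence $(\psi(t),t)$ is supporting for every $t\in(\underline b,\bar b)$.

\begin{theorem}\label{thm:optimal}
If $H$ is smooth, then $L^*\le\R_k(H)\le2L^*$. If $H$ is also regular above the reserve, then
\[
\R_k(H)=L^*.
\]
In the latter case, for each $n\ge k(1+1/\eta)$, some $n$-bidder market in $\Pi_k(H)$ has optimal revenue at most $(1-k/n)^{-2}L^*$.
\end{theorem}

\begin{proof}
\textit{Step 1: the guarantee in terms of $R$.}
For $t\in(\underline b,\bar b)$, we claim that
\begin{equation}\label{eq:LR}
L(\psi(t),t)=\E\,R\bigl(\min\{\Gamma_k,\lambda(t)\}\bigr).
\end{equation}
Since $H(b)=\P[\Gamma_k>\lambda(b)]$, the right side is $\int_t^{\bar b}\lambda\psi\dd H+\lambda(t)\psi(t)H(t)$. Use $\psi\dd H=\mathrm d(bH)$ and $H\dd\lambda=\mathrm d\mu(\lambda)$, and integrate by parts twice:
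\[
\int_t^{\bar b}\lambda\psi\dd H=-t\lambda(t)H(t)+t\,\mu(\lambda(t))+\int_t^{\bar b}\mu(\lambda(b))\dd b .
\]
This proves \eqref{eq:LR}.

\smallskip\noindent\textit{Step 2: a consistent symmetric market.}
Fix $n\ge k(1+1/\eta)$. Define $q(b)$ by $\P[\Bin(n,q(b))<k]=H(b)$, and draw $n$ independent bids with distribution function $1-q$. The clearing bid has distribution $H$. An interior bid $b$ wins against $n-1$ such bids with probability $x(b)=\P[\Bin(n-1,q(b))<k]$.

Differentiating the binomial probabilities gives $H'/x'=n(1-q)/(n-k)$. For $N\sim\Bin(n,q)$ we also have $n(1-q)x=\E[(n-N)\mathbf 1[N<k]]$. Therefore
\[
v(b):=b+\frac{x(b)}{x'(b)}=b+\theta(b)\rho(b),\qquad
\theta(b):=\frac{n-\E[N\mid N<k]}{n-k}\le\frac n{n-k}\le1+\eta .
\]
Binomial distributions have monotone likelihood ratios, so $\theta$ is nondecreasing in $b$. For $b<b'$ it follows that $v(b')\ge b'+\theta(b)\rho(b')\ge v(b)$.

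Give a bidder who bids $b$ the value $v(b)$, and give a bidder who bids zero the value zero. The payoff $(w-b)x(b)$ of value $w$ has derivative $x'(b)(w-v(b))$, and bids outside $(\underline b,\bar b)$ do no better than the limits at the endpoints. So these bids form an equilibrium. Call the market $F^n$.

\smallskip\noindent\textit{Step 3: its optimal revenue.}
Let $U$ be the $k$-th smallest of $n'\ge n-1$ independent uniform variables. Then $-\ln(1-U)$ is a sum of $k$ independent exponential variables with rates $n',\dots,n'-k+1$. Hence $U$ is stochastically dominated by $\Gamma_k/(n-k)$. For $n'=n$ this gives
\[
H(b)=\P[U>q(b)]\le\P[\Gamma_k>(n-k)q(b)],\qquad\text{so}\qquad\lambda(b)\ge(n-k)q(b).
\]
Let $\bar R$ be any nondecreasing concave majorant of $R$ on $(0,\infty)$. Since $v\le\frac n{n-k}\psi$ and $\psi$ is nondecreasing,
\[
q(b)\,v(b)\le\frac n{(n-k)^2}\,\bar R\bigl((n-k)q(b)\bigr).
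\]
The revenue curve of $F$ vanishes at quantiles of value zero. Fact~\ref{fact:myerson} and the stochastic bound for $n'=n-1$ now give
\begin{equation}\label{eq:upper}
\OPT(F^n)\le(1-k/n)^{-2}\,\E\,\bar R(\Gamma_k).
\end{equation}

\smallskip\noindent\textit{Step 4: choosing the majorant.}
Under regularity, let $\bar R$ equal $R$ below $s^*$ and its left limit from $s^*$ on. Let $\lambda(t)\uparrow s^*$ in \eqref{eq:LR}. Monotone convergence gives $\E\bar R(\Gamma_k)\le L^*$.

In general, $R(s)/s$ is nonincreasing, so \eqref{eq:LR} gives $L^*\ge\mu(s)R(s)/s$. For $X\sim\Poi(s)$,
\[
k\bigl(s-\mu(s)\bigr)=k\,\E(X-k)^+\le\E\bigl[X\min\{X-1,k\}\bigr]=s\,\mu(s).
\]
Thus $s/\mu(s)\le1+s/k$. We may then take $\bar R(s)=L^*(1+s/k)$, for which $\E\bar R(\Gamma_k)=2L^*$. Letting $n\to\infty$ in \eqref{eq:upper} and using Theorem~\ref{thm:guarantee} completes the proof.
\end{proof}

\paragraph{Known Number of Bidders.}
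For smooth and regular $H$, the last statement shows that the subscription auction approaches at least a $(1-k/n)^2$ fraction of the robust optimum when $n\ge k(1+1/\eta)$ is known.

\paragraph{Example 1: Power Distributions.}
Let $H(b)=b^\gamma$ on $[0,1]$, and let $\chi$ be the hazard rate of $\Gamma_k$, which is nondecreasing. Then
\[
R'(s)=(1+1/\gamma)\,\P[\Gamma_k>s]^{1/\gamma}\bigl(1-s\chi(s)/\gamma\bigr).
\]
This decreases until it reaches zero and is negative afterwards. Hence $H$ is smooth and regular above the reserve for every $k$ and $\gamma>0$. For $k=\gamma=1$, the optimal pair is $(r,t)=(2/e,1/e)$ and $\R_1(H)=(1+e^{-2})/2$.

\paragraph{Example 2: A Thin Market.}
Let $k=1$ and $H(b)=(1+b)/2$ on $[0,1]$, so that half of the auctions receive no positive bid. The observed revenue is $0.25$. The curve $R(s)=s(4e^{-s}-1)$ is concave on $(0,\ln2)$ and peaks at $s^*\approx0.56$. This gives $r\approx1.28$, $t\approx0.14$ and $\R_1(H)\approx0.61$. The seller can more than double the revenue in every consistent market, with a threshold $r$ above every bid ever observed.

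\section[The First-Price Auction with a Reserve: k=1]{The First-Price Auction with a Reserve: $k=1$}

An ordinary reserve does change the equilibrium. The next theorem controls the change without any assumption on equilibrium selection.

\begin{theorem}\label{thm:reserve}
Let $k=1$, let $H$ have bounded support, and let $(r,t)$ be supporting. For every $(\dists,\sigma)\in\Pi_1(H)$, every equilibrium of $\fpa(r)$ in the market $\dists$ has revenue at least
\[
r\bigl(1-H(t)\bigr)+\E_{b\sim H}\bigl[(b+(r-t)H(t)-r)^+\bigr]\ \ge\ \tfrac89\,L(r,t).
\]
\end{theorem}

For smooth and regular $H$, reserve prices therefore approach at least $8/9$ of $\R_1(H)$.

\subsection{Comparing Two Equilibria}

Consider an equilibrium with reserve $r\ge0$, where $r=0$ covers the original auction. For $b\ge r$, let $B_i(b)$ be the probability that $i$ abstains or bids at most $b$. Put
\[
B_{-i}:=\prod_{j\ne i}B_j,\qquad G:=\prod_jB_j,\qquad\ell:=\inf\{b\ge r:G(b)>0\}.
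\]

\begin{lemma}\label{lem:structure}
The following statements hold.
\begin{enumerate}
\item[(i)] If $b\ge\ell$ and $G(b)<1$, then $B_{-i}(b)<1$ for all $i$.
\item[(ii)] If $G(\ell)>0$, at most one bidder has $B_i(\ell)>F_i(\ell)$.
\item[(iii)] The functions $1/G$ and $1/B_{-i}$ are convex on $(\ell,\infty)$.
\item[(iv)] For $b>\ell$, let $h_i(b)$ be the right derivative of $\ln B_{-i}$, and let $\phi_i(b):=b+1/h_i(b)\in(b,\infty]$. Then $F_i(\phi_i(b)^-)\le B_i(b)\le F_i(\phi_i(b))$.
\end{enumerate}
\end{lemma}

\begin{proof}
By bidding just above any $b'\ge r$, type $v$ of bidder $i$ ensures that her utility is at least $(v-b')B_{-i}(b')$. Equilibrium bids below $\ell$ win with probability zero.

(i) If only one bidder ever bid above $b$, she could lower those bids and still win surely.

(ii) Such a bidder has, with positive probability, a value above $\ell$ and no bid above $\ell$. She must then bid $\ell$ and win whenever no rival bids more. Two such bidders would both win with positive probability.

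(iii) A type $v$ who bids $b>\ell$ wins with positive probability, so $v\ge b$. Her utility is at most $(v-b)B_{-i}(b)$, and therefore
\begin{equation}\label{eq:br}
(v-b)B_{-i}(b)\ge(v-b')B_{-i}(b')\qquad\text{for all }b'\ge r .
\end{equation}
Taking $b'\in(\ell,b)$ shows that $v-b$ is bounded away from zero, locally uniformly in $b$. Her utility equals the left side, so she wins all ties.

It follows that there is no atom at any $b>\ell$. Two bidders cannot both win all ties at $b$. If only $j$ has an atom there, then $B_{-i}$ jumps at $b$ for every $i\ne j$. By \eqref{eq:br}, no rival of $j$ bids slightly below $b$, so $j$ could lower her bid.

Let $S_i$ be the support of $i$'s bid. By \eqref{eq:br} and a limit, for each $b\in S_i\cap(\ell,\infty)$ there is $c_i\ge0$ with
\begin{equation}\label{eq:line}
\frac1{B_{-i}(b+\delta)}\ge\frac{1-c_i\delta}{B_{-i}(b)}\qquad\text{whenever }b+\delta>\ell .
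\end{equation}
A continuous function that is not convex is touched from above, locally, by a strictly concave quadratic. Suppose that this happens to $1/G$ at $b$. Then, for some $c$ and some $\kappa>0$,
\[
\ln G(b+\delta)-\ln G(b)\ge c\delta+\tfrac12(c^2+\kappa)\delta^2+o(\delta^2).
\]
Let $A:=\{i:b\in S_i\}$. This set is nonempty, since $G$ is not constant near $b$. It is not a singleton, since a bidder who is alone near $b$ could lower her bid. For $i\in A$, \eqref{eq:line} gives
\[
\ln B_{-i}(b+\delta)-\ln B_{-i}(b)\le c_i\delta+\tfrac12c_i^2\delta^2+o(\delta^2).
\]
Near $b$, the sum $\sum_{i\in A}\ln B_{-i}$ equals $(|A|-1)\ln G$ plus a constant. Comparing the bounds for both signs of $\delta$ shows that these functions are differentiable at $b$, with derivatives $c_i$ and $c$, and that
\[
\sum_{i\in A}c_i=(|A|-1)c,\qquad\sum_{i\in A}c_i^2\ge(|A|-1)(c^2+\kappa).
\]
But $G/B_{-i}=B_i$ is nondecreasing, so $0\le c_i\le c$ and $\sum_{i\in A}c_i^2\le(|A|-1)c^2$. This contradiction proves that $1/G$ is convex.

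No strictly concave quadratic touches $1/B_{-i}$ from above either. On $S_i$ this is excluded by \eqref{eq:line}. Off $S_i$, the function is locally a positive multiple of $1/G$.

(iv) Let $f=1/B_{-i}$, whose right tangent at $b$ is the line $f(b)(1-h_i(b)(\,\cdot-b))$. Suppose that type $v$ bids $b'>b$. By \eqref{eq:br}, $f$ has a supporting line at $b'$ that vanishes at $v$. By convexity, the tangent at $b$ lies weakly below that line to the right of $b'$. Hence $v\ge\phi_i(b)$.

Conversely, let $v>\phi_i(b)$. The tangent inequality gives $(v-b')B_{-i}(b')\le(v-b)B_{-i}(b)$ for $b'\in[\ell,b]$. This payoff is positive and has a positive right derivative at $b$. So type $v$ bids above $b$. The two implications give the two inequalities.
\end{proof}

\begin{lemma}\label{lem:compare}
Take two equilibria of one market, possibly with different reserves, and mark the second by tildes. Let $T$ be a continuous, nondecreasing map from $(b_0,b_1]\subset(\ell,\infty)$ into $(\tilde\ell,\infty)$, with right derivative $T'$. Suppose that, for all $i$ and $b\in(b_0,b_1)$,
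\begin{equation}\label{eq:cond}
\tilde\phi_i(T(b))\ge\phi_i(b)\quad\Longrightarrow\quad T'(b)\,\tilde h_i(T(b))\le h_i(b).
\end{equation}
Let $D_i(b):=\ln\tilde B_{-i}(T(b))-\ln B_{-i}(b)$ and $D:=\min_iD_i$. If $D(b_1)>0$, then $D\ge D(b_1)$ on $(b_0,b_1]$.
\end{lemma}

\begin{proof}
Suppose that $D(b)=D_i(b)>0$. Then
\[
\ln\tilde B_i(T(b))-\ln B_i(b)=\frac1{n-1}\sum_jD_j(b)-D_i(b)\ge\frac{D(b)}{n-1}>0 .
\]
Lemma~\ref{lem:structure}(iv) forces $\tilde\phi_i(T(b))\ge\phi_i(b)$. By \eqref{eq:cond}, the right derivative of $D_i$ at $b$ is nonpositive, and hence so is that of $D$. The continuous function $D$ is thus nonincreasing on every interval on which it is positive, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reserve}}

\begin{proof}
Plain symbols refer to $\sigma$, so that $G=H$, and hats refer to the equilibrium of $\fpa(r)$. Let $\bar b$ be the top of the support of $H$, and let $\bar c:=\inf\{c\ge r:\hat G(c)=1\}\le\infty$. Put $z_0:=H(t)$ and $u:=(r-t)z_0$. If $z_0=1$, both sides of the displayed inequality are zero. Assume $z_0<1$.

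\smallskip\noindent\textit{Step 1: $\bar c\ge\bar b+u$.}
For $b\ge t$, let $T(b):=b+u/H(b)$. This map is continuous and convex by Lemma~\ref{lem:structure}(iii). Since $(r,t)$ is supporting, $T\ge r=T(t)$, so $T$ is nondecreasing. The latter says exactly that every pair $(T(b),b)$ is supporting. Lemma~\ref{lem:value} then gives
\begin{equation}\label{eq:FT}
F_j(T(b))\le B_j(b)\qquad\text{for all }j\text{ and }b\ge t .
\end{equation}

We check \eqref{eq:cond} with the reserve equilibrium in second place. Let $\Delta:=u/H(b)$, and let $h\ge h_i$ be the right derivative of $\ln H$. Then $T'=1-\Delta h\le1-\Delta h_i$. The premise of \eqref{eq:cond} reads $1/\hat h_i\ge1/h_i-\Delta$. It implies $\hat h_i(1-\Delta h_i)\le h_i$, also when a derivative is zero. Hence $T'\hat h_i\le h_i$.

Suppose that $\bar c<\bar b+u=T(\bar b)$. Let $b_0\le b_1<\bar b$ be the largest points with $T(b_0)=\hat\ell$ and $T(b_1)=\bar c$. By Lemma~\ref{lem:structure}(i), $D(b_1)>0$. Lemma~\ref{lem:compare} and right continuity give $D(b_0)>0$. Together with \eqref{eq:FT}, this yields
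\[
\hat B_{-i}(\hat\ell)>B_{-i}(b_0)\ge\prod_{j\ne i}F_j(\hat\ell)\qquad\text{for every }i .
\]
Thus $\hat G(\hat\ell)>0$, and at least two bidders have $\hat B_j(\hat\ell)>F_j(\hat\ell)$. This contradicts Lemma~\ref{lem:structure}(ii).

\smallskip\noindent\textit{Step 2: the shift extends to lower bids.}
Fix $u'\in(0,u)$. We claim that $\hat G(c)\le H(c-u')$ for almost all $c\ge r$. This is trivial for $c<\hat\ell$ and for $c\ge\bar b+u'$.

On $(\hat\ell,\bar b+u']$, apply Lemma~\ref{lem:compare} with the reserve equilibrium in first place and the map $c\mapsto c-u'$. Its values exceed $r-u\ge t\ge\ell$. Condition~\eqref{eq:cond} holds, because $\phi_i(c-u')\ge\hat\phi_i(c)$ implies $h_i(c-u')\le\hat h_i(c)$. Step~1 and Lemma~\ref{lem:structure}(i) give $D(\bar b+u')>0$. Hence $\hat B_{-i}(c)\le B_{-i}(c-u')$ for all $i$, and multiplying over $i$ proves the claim.

If the item is unsold with positive probability, every type above $r$ bids. By \eqref{eq:FT}, a sale therefore occurs with probability at least $1-z_0$. The revenue is $r\,\P[\text{sale}]+\int_r^\infty(1-\hat G(c))\dd c$. Letting $u'\uparrow u$ proves the first bound.

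\smallskip\noindent\textit{Step 3: the factor $8/9$.}
By Lemma~\ref{lem:structure}(iii), $H$ maps $[t,\bar b]$ bijectively onto $[z_0,1]$. Let
\[
d(z):=H^{-1}(z)+u/z-r\ge0,\qquad\text{so that}\qquad L(r,t)=r(1-z_0)+\int_{z_0}^1d(z)\dd z .
\]
The first bound falls short of $L(r,t)$ by at most $\int_{z_0}^1\min\{d(z),u(1/z-1)\}\dd z$. Write $z_0=e^{-3s}$, and split this integral at $z_1:=e^{-2s}$.

Since $1/H$ is convex and decreasing, $d$ is a convex function of $1/z$. It vanishes at $z_0$, so $d(z)/(1-z_0/z)$ is nondecreasing. Comparing with the integrals of $1-z_0/z$, and then comparing power series, gives
\[
\int_{z_0}^{z_1}d(z)\dd z\le\frac{e^s-1-s}{e^{3s}-1-3s}\int_{z_0}^1d(z)\dd z\le\frac19\int_{z_0}^1d(z)\dd z .
\]
For the other part, $u\le rz_0$ gives
\[
u\int_{z_1}^1\Bigl(\frac1z-1\Bigr)\dd z\le rz_0\,(2s-1+e^{-2s})\le rz_0\,\frac{e^{3s}-1}9=\frac{r(1-z_0)}9 .
\]
To verify the second inequality, bound $e^{3s}$ below and $e^{-2s}$ above by their Taylor polynomials of degrees five and four:
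\begin{align*}
e^{3s}-1-9(2s-1+e^{-2s})&\ge s\bigl(3-13.5s+s^2(16.5-2.625s+2.025s^2)\bigr)\\
&\ge s\,(3-13.5s+15.6s^2)\ge0 .
\end{align*}
The last quadratic has negative discriminant. The two parts sum to at most $L(r,t)/9$.
\end{proof}

\paragraph{Example 3: Some Loss Is Unavoidable.}
The factor in Theorem~\ref{thm:reserve} cannot be one. Let bidders $1$ and $2$ have value $8$ with small probability $p$, and value zero otherwise. Let bidder $3$ have value $5$ or zero. For $r\in\{0,1\}$, define $\beta$ by $5-\beta=(1-p)^2(5-r)$, and on $[r,\beta]$ put
\[
B_1(b)=B_2(b)=\sqrt{\frac{5-\beta}{5-b}},\qquad B_1(b)B_3(b)=\frac{8-\beta}{8-b}.
\]
Choose the probability of value $5$ to be $1-B_3(0)=p/4+O(p^2)$, computed at $r=0$. At $r=1$, bidder $3$ bids above the reserve with probability $p/7+O(p^2)$, and her remaining high types bid the reserve. These functions are increasing and make every high type indifferent on $(r,\beta]$, so both profiles are equilibria. Let $H$ come from the first. The pair $(1,0)$ is supporting, and
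\[
L(1,0)=1-H(0)+\tfrac{279}{32}p^2+O(p^3).
\]
The second equilibrium earns only $1-H(0)+\frac{60}7p^2+O(p^3)$.

\section{Non-Optimality of Truthful Mechanisms}

In large symmetric markets, the second-price auction with reserve $r$, denoted $\spa(r)$, also attains the Poisson revenue. For uniform $H$, we show that any truthful mechanism that is optimal in these markets must imitate it, and then loses revenue against one strong bidder.

\begin{theorem}\label{thm:dsic}
Let $k=1$ and let $H$ be uniform on $[0,1]$. There is $\delta_0>0$ such that, for all large $n$, every dominant-strategy incentive compatible, ex-post individually rational mechanism for $n$ bidders, possibly randomized, earns at most $\R_1(H)-\delta_0$ in some market in $\Pi_1(H)$.
\end{theorem}

\begin{proof}
\textit{Step 1: consistent markets.}
Let $a\ge0$ be a smooth function supported in a compact interval $J\subset(0,1)$, and let $A(s):=\int_0^sa$. Bidder $i$ draws $s_i\ge0$ with hazard rate $\alpha_i$, where
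\[
\alpha_1=a+\frac{1-a}n,\qquad\alpha_j=\frac{1-a}n\quad(j\ge2).
\]
She bids $e^{-s_i}$ and has value $v_i(s_i)$, where $v_i(s):=e^{-s}\bigl(1+\frac1{1-\alpha_i(s)}\bigr)$. The rates sum to one, so the winning bid is uniform. The formula for $v_i$ is her first-order condition. If $a$ is small in $C^1$, each $v_i$ is strictly decreasing, so the bids form an equilibrium. Call this market $\dists_n^a$. For $a=0$, the values are i.i.d.\ with distribution $F(v)=(v/\kappa_n)^{1/n}$, where $\kappa_n=2+\frac1{n-1}$.

\smallskip\noindent\textit{Step 2: $\spa(2/e)$ loses revenue.}
Let $n\to\infty$. The number of bidders $j\ge2$ with value above $2e^{-s}$ tends to $\Poi(s-A(s))$. Bidder $1$ is below this value with limiting probability $e^{-A(\tau)}$, where $e^{-\tau}(1+\frac1{1-a(\tau)})=2e^{-s}$. Take $a=\theta a_0$ with $\theta$ small. Then $\tau=s+a(s)/2+O(\theta^2)$. The limiting probability that at most one value exceeds $2e^{-s}$ is
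\[
P(s)=e^{-s+A(s)}\bigl(1+(s-A(s))e^{-A(\tau)}\bigr)
=e^{-s}\Bigl(1+s+\frac{A(s)^2-s\,a(s)^2}2\Bigr)+O(\theta^3).
\]
At $s=1$ we have $\tau=1$, so the sale probability tends to $1-1/e$. The revenue of $\spa(2/e)$ thus tends to
\[
\frac2e\Bigl(1-\frac1e\Bigr)+\int_0^12e^{-s}(1-P(s))\dd s
=L^*+\int_0^1e^{-2s}\bigl(s\,a(s)^2-A(s)^2\bigr)\dd s+O(\theta^3),
\]
where $L^*=\R_1(H)=(1+e^{-2})/2$. If $a_0(s)=1/s$ on $[e^{-20}/2,1/2]$ and zero elsewhere, the last integral is at most $\theta^2(20-200e^{-2})<0$. Fix a close smooth approximation of this $a_0$, and then a small $\theta$. The limiting revenue is then some $V<L^*$.

\smallskip\noindent\textit{Step 3: a nearly optimal mechanism imitates $\spa(2/e)$.}
Suppose that the theorem fails. Along a sequence $n\to\infty$, some truthful mechanism earns at least $L^*-o(1)$ in all consistent $n$-bidder markets. After random relabeling, we may assume that it is symmetric. Let $y$ be its allocation rule, and let $y^*$ be that of $\spa(2/e)$.

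In $\dists_n^0$, the virtual value at $s$ is $\kappa_ne^{-s}(1-n(e^{s/n}-1))$. It is negative for $s\ge1$ and converges locally uniformly to $2e^{-s}(1-s)$, which is strictly decreasing on $[0,1]$. The maximal expected virtual surplus tends to $\int_0^12e^{-2s}(1-s)\dd s=L^*$. Revenue is at most expected virtual surplus, so the expected virtual surplus lost by $y$ tends to zero.

Fix $\delta\in(0,2/e)$ and $\zeta>0$. With probability $1-O(\zeta)$, the smallest $s_i$ is at distance at least $\zeta$ from $1$ and from all other $s_j$. On this event and for large $n$, the rule $y^*$ maximizes virtual surplus, and $y$ loses at least $c(\delta,\zeta)\sum_{i:v_i\ge\delta}|y_i-y_i^*|$ for some $c(\delta,\zeta)>0$. This sum is at most two and $\zeta$ is arbitrary, so its expectation tends to zero. Since $nF'$ is bounded below on $[\delta,\kappa_n]$, symmetry gives
\begin{equation}\label{eq:close}
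\int_\delta^{\kappa_n}\E_{\mathbf w\sim F^{n-1}}\bigl|y_1(v,\mathbf w)-y_1^*(v,\mathbf w)\bigr|\dd v\longrightarrow0 .
\end{equation}

\smallskip\noindent\textit{Step 4: the imitation persists in $\dists_n^a$.}
Let $F_i$ be the marginals of $\dists_n^a$, and let $C$ denote constants independent of $n$. Outside $J$, every $v_i(s)$ equals $\kappa_ne^{-s}$. So all $v_i$ map $J$ onto one interval $J'$, whose $F$-probability is at most $1/n$. For $j\ge2$, the maps $v_j$ and $\kappa_ne^{-s}$ differ by $O(1/n)$ in $C^1$. The density formula $F_i'(v_i(s))=\alpha_i(s)\exp(-\int_0^s\alpha_i)/|v_i'(s)|$ then gives
\[
\frac{\mathrm dF_j}{\mathrm dF}\le1+\frac Cn\quad(j\ge2),\qquad
\frac{\mathrm dF_1}{\mathrm dF}\le1+Cn\,\mathbf 1_{J'} .
\]
Hence the values of any bidder's rivals, listed in random order, have density at most $C(1+K)$ with respect to $F^{n-1}$, where $K$ counts the values in $J'$. Under $F^{n-1}$, the count $K$ is binomial with mean at most one. The density is therefore bounded in $L^2$.

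Let $Y_i$ and $Y_i^*$ be the interim allocation rules in $\dists_n^a$. By \eqref{eq:close} and the Cauchy--Schwarz inequality, $\int_\delta^{\kappa_n}|Y_i-Y_i^*|\to0$ uniformly in $i$. The payment identity bounds the mechanism's revenue by
\[
\delta+\sum_i\int_\delta^{\kappa_n}\bigl(vF_i'(v)-1+F_i(v)\bigr)Y_i(v)\dd v .
\]
With $Y_i^*$ in place of $Y_i$, the sum is exactly the revenue of $\spa(2/e)$. Moreover, $\sum_i|vF_i'-1+F_i|$ is bounded on $[\delta,\kappa_n]$ uniformly in $n$. The mechanism thus earns at most $V+\delta+o(1)$ in $\dists_n^a$. Choosing $\delta<L^*-V$ gives a contradiction.
\end{proof}

\section{Conclusion and Open Questions}

The distribution of one anonymous pay-as-bid price does not identify the bidders' values. When it is smooth and regular above the reserve, it still determines the optimal worst-case revenue through an explicit formula, and a small change to the existing auction approaches that revenue. Several questions remain.

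\begin{itemize}
\item We have not shown that $8/9$ is tight. What is the exact guarantee of an ordinary reserve, and does a similar bound hold for $k>1$?
\item The subscription auction is only interim individually rational. Can a comparably simple ex-post individually rational mechanism approach $L^*$? By Theorem~\ref{thm:dsic}, it cannot in general be dominant-strategy incentive compatible.
\item Without regularity, or with a small known number of bidders, Theorem~\ref{thm:optimal} gives only an approximation. The exact robust revenue is open in both cases.
\item Treasury auctions have bidders who demand many units. Extending the guarantee to them would require a replacement for Lemma~\ref{lem:value}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BR} J.~Bulow and J.~Roberts. The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97(5), 1989.

\bibitem{CR} B.~Caillaud and J.~Robert. Implementation of the revenue-maximizing auction by an ignorant seller. \emph{Review of Economic Design}, 9, 2005.

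\bibitem{DFLSV} C.~Daskalakis, M.~Fishelson, B.~Lucier, V.~Syrgkanis, and S.~Velusamy. Multi-item non-truthful auctions achieve good revenue. arXiv:2002.06702.

\bibitem{FH} Y.~Feng and J.~Hartline. An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents). In \emph{FOCS}, 2018.

\bibitem{GL} E.~Guerre and Y.~Luo. Nonparametric identification of first-price auction with unobserved competition: A density discontinuity framework. arXiv:1908.05476.

\bibitem{GPV} E.~Guerre, I.~Perrigne, and Q.~Vuong. Optimal nonparametric estimation of first-price auctions. \emph{Econometrica}, 68(3), 2000.

\bibitem{JL} Y.~Jin and P.~Lu. First price auction is $1-1/e^2$ efficient. \emph{Journal of the ACM}, 2023. arXiv:2207.01761.

\bibitem{Lamy} L.~Lamy. The econometrics of auctions with asymmetric anonymous bidders. \emph{Journal of Econometrics}, 167(1), 2012.

\bibitem{Leb99} B.~Lebrun. First price auctions in the asymmetric $N$ bidder case. \emph{International Economic Review}, 40(1), 1999.

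\bibitem{Leb06} B.~Lebrun. Uniqueness of the equilibrium in first-price auctions. \emph{Games and Economic Behavior}, 55(1), 2006.

\bibitem{MR} E.~Maskin and J.~Riley. Uniqueness of equilibrium in sealed high-bid auctions. \emph{Games and Economic Behavior}, 45(2), 2003.

\bibitem{Myerson} R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem{STZ} V.~Syrgkanis, E.~Tamer, and J.~Ziani. Inference on auctions with weak assumptions on information. arXiv:1710.03830.

\bibitem{TW} Z.~G.~Tang and S.~Wang. Robust mechanism design with anonymous information. arXiv:2602.20429, 2026.

\bibitem{Yao} A.~C.-C.~Yao. An $n$-to-1 bidder reduction for multi-item auctions and its applications. In \emph{SODA}, 2015.

\end{thebibliography}

\end{document}
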